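# The cost of a complete learning-based diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in an acyclic network of services can learn to avoid faults without collaborating, by exploring with a probability that decreases with a local counter. This paper determines what a client can diagnose if it knows the network and the exploration schedules, but sees only whether each task succeeded. We assume that services fail independently, with probabilities strictly between 0 and 1, and that every node before the destination offers a choice with a unique best service.

If the exploration probability decreases as $1/i$, the client can learn the optimal success probability and nothing else. With suitable slower schedules, it can learn the reliability of every individual service, without ever seeing a route. Such a complete diagnosis slows down the repair. If the loss over $T$ tasks is $O(T^\beta)$, the infimum of the possible exponents $\beta$ is exactly $2^{-1/h}$, where $h$ is the largest number of suboptimal choices that may be needed to reach a service. This holds for regularly decreasing schedules on every such network, and for all nonincreasing schedules on trees.

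## 1 Introduction

Diagnosis of a network of services should tell us which service is faulty, and repair should ensure that tasks avoid it. Roos [8] proposed to obtain both through local learning. An agent records how often a task succeeds after being passed to each next agent. It usually picks the best one, and it explores the others with a decreasing probability. Roos proves that the recorded frequencies converge to their optimal values, and argues that the resulting assessments discourage lying.

An assessment, however, concerns the whole remaining chain of services. It does not say which member of that chain is to blame. This paper addresses how far the diagnosis can be improved without changing the learning rule. We take the position of a *client*: an agent that passes tasks into the network and is told only their outcomes.

One might expect that nothing more can be learned. Multiply the reliabilities of all services entering an intermediate node by a constant, and divide those of the services leaving it by the same constant. The success probability of every route stays the same. So even an observer who dictates the routes cannot locate a fault. Ambiguities of this kind are well known in network tomography [10].

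Learning agents can remove this ambiguity. An agent explores less as more tasks reach it intact, and this leaves a trace in the overall success rate. For the model of Section 2, which excludes ties and perfect services, we prove three results.

- Under the $1/i$ schedule of [8], two networks with the same optimal success probability cannot be told apart with certainty. For this schedule, the assessment is all that the client can learn.
- For every $\beta>2^{-1/h}$, there are schedules with loss $O(T^\beta)$ under which the client learns the reliability of every service. Here $h$ is a parameter of the graph, which equals the depth in the case of a tree.
- For $\beta<2^{-1/h}$ this is impossible with regular schedules. On trees it is impossible with any nonincreasing schedules.

The closest earlier work is that of Guo et al. [2], who also use the exploration of a learner as a source of information and find a trade-off with its regret. They consider one learner whose actions are visible and whose rewards are hidden. We consider a network of learners whose actions are all hidden. Hou [4] studies the regret of multi-stage systems with end-to-end feedback, but not their diagnosis. The observation that local exploration rates compose along a path comes from the lower bounds for tree search in [1, 7]. For a single node, our threshold $\sqrt T$ is essentially a consequence of Kakutani's theorem [6]. A related problem, in which a coin is replaced at hidden renewal times, was studied by Harris and Keane [3].

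Section 2 describes the model. Section 3 contains the results and their proofs, Section 4 gives examples, and Section 5 concludes.

## 2 The model

A network is a finite acyclic directed graph $G=(N,A)$, possibly with parallel arcs. It has a source $s$ and a destination $d\ne s$, and every node lies on a path from $s$ to $d$. An arc $a$ is a *service* from node $a^-$ to node $a^+$. The set $A(n)$ of services leaving a node $n\neq d$ has $k_n\ge2$ elements. We call $G$ a *tree* if every node other than $d$ has at most one incoming service.

Tasks $t=0,1,2,\dots$ start in $s$ and are executed one after another. Each use of a service $a$ succeeds independently with probability $p_a\in(0,1)$, its *reliability*. As in the experiments of [8], there is no recovery, so we let a task end at its first failure. The outcome $Y_t$ is 1 if task $t$ reaches $d$, and 0 otherwise.

The optimal success probabilities are given by
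$$V(d)=1,\qquad V(n)=\max_{a\in A(n)}p_aV(a^+).$$
We call $p$ *generic* if each maximum is attained by a unique service $\pi(n)$. Almost every $p$ is generic. The set of the other, suboptimal, services is denoted by $B$. The gap $\Delta_a=V(a^-)-p_aV(a^+)$ is positive exactly for $a\in B$.

In each node one agent chooses the next service. Its *favourite* is the service with the highest observed frequency of successful task outcomes. Untried services have frequency 0, and ties are broken in a fixed order. If $i$ tasks have reached the node before, each other service $a$ is chosen with probability $\varepsilon_a(i)$. The favourite gets the remaining probability.

A *schedule* is a continuous nonincreasing function $\varepsilon_a:[0,\infty)\to(0,1/(2k_{a^-})]$ that tends to 0 and has an infinite integral. These are the requirements of [8], with monotonicity and a cap added. A schedule is *regular* if, for some $\eta\in(0,1)$ and $K>0$, we have $\varepsilon_a(z)=O(z^{-\eta})$ and $(1+z)^K\varepsilon_a(z)$ is nondecreasing. In that case
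$$0\le\varepsilon_a(z)-\varepsilon_a(z')\le K\varepsilon_a(z)\frac{z'-z}{1+z}\qquad(z\le z').\tag{1}$$
The schedule $1/((k_n-1)(1+z))$ of [8] is regular once it is capped, which affects at most the first three visits.

Let $C_x(t)$ be the number of tasks before task $t$ that reach the node $x$ or use the service $x$. The quality of the repair is measured by the *loss*
$$L(T)=\sum_{a\in B}\Delta_aC_a(T).$$
Its expectation is the expected number of successes lost in comparison with optimal routing. A family of schedules has *loss exponent* $\beta\in(0,1)$ if $L(T)=O(T^\beta)$ almost surely for every generic $p$. Constants in almost sure bounds may be random.

The client knows $G$ and the schedules, and observes only $Y_0,Y_1,\dots$. We denote the law of this sequence by $\nu_p$. The client can *learn* a function of $p$ if some estimator converges to it in probability for every generic $p$. Learning $p$ itself is a *complete diagnosis*.

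Two laws are *equivalent*, written $\sim$, if they have the same null sets. If $\nu_p\sim\nu_{p'}$, every learnable function has the same value at $p$ and $p'$. Indeed, a subsequence of the estimates converges almost surely under both laws.

Finally, we define the graph parameter. A *selection* $\pi$ picks one service in every node $n\ne d$. Every selection is optimal for some generic $p$: give the selected services a reliability close to 1 and the others $1/3$. For an unselected service $b$, let $h_\pi(b)$ be the least number of unselected services on a path that starts in $s$ and ends with $b$. The *detour depth* of the network is
$$h(G)=\max_{\pi,b}h_\pi(b).$$

## 3 Diagnosis from the learning curve

We will use the following theorem of Kakutani [6]. Let $P_i$ and $Q_i$ be distributions with the same finite support. Their infinite products are equivalent if
$$\sum_i\sum_x\Big(\sqrt{P_i(x)}-\sqrt{Q_i(x)}\Big)^2<\infty,$$
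and mutually singular otherwise. In particular, $\sum_i\sum_x|P_i(x)-Q_i(x)|<\infty$ implies equivalence. For Bernoulli distributions with means bounded away from 0 and 1, the condition says that the differences of the means are square summable.

Fix a generic $p$. *We first ask whether the early mistakes of the agents matter for what can be learned.* In the *settled process*, every agent uses $\pi(n)$ in place of its favourite from the start.

**Lemma 1.** *The learning process and the settled process have equivalent laws on complete histories.*

*Proof.* We first show that in both processes the favourites eventually equal $\pi$, almost surely. This is the convergence argument of [8]; see also [9].

After $i$ visits to $a^-$, service $a$ is chosen with probability at least $\varepsilon_a(i)$. By the conditional Borel–Cantelli lemma and induction from $s$, every service is used infinitely often. Suppose that the favourites of all nodes after $n$ are eventually optimal. Then the conditional success probability of a task passed to $a\in A(n)$ tends to $p_aV(a^+)$. By the strong law for bounded martingale differences, so does the observed frequency. Hence the favourite of $n$ is eventually $\pi(n)$.

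Both processes give positive probability to the same finite histories. Let $E_m$ be the event that all favourites equal $\pi$ from task $m$ on. On $E_m$ the two processes use the same probabilities from task $m$ on. Their restrictions to $E_m$ therefore differ only by the positive likelihood ratio of the first $m$ tasks. Since $\bigcup_mE_m$ has probability 1 under both laws, the laws are equivalent. □

From now on we work with the settled process. Its choice probabilities are
$$\sigma_a=\varepsilon_a\quad(a\in B),\qquad\sigma_{\pi(n)}=1-\sum_{a\in A(n)\cap B}\varepsilon_a\ \ge\ \tfrac12.$$
It can be generated from independent *stacks*. Each node has a stack of independent choices, of which number $i$ equals $a$ with probability $\sigma_a(i)$. Each service has a stack of independent results. Monotonicity gives
$$\sum_{i\ge0}\sum_{a\in A(n)}|\sigma_a(i+1)-\sigma_a(i)|\le1.\tag{2}$$

Let $S_a(z)=\int_0^z\sigma_a$. For $z>0$ and $z'\ge0$,
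$$z\sigma_a(z)\le2S_a(z),\qquad|S_a(z')-S_a(z)|\le2S_a(z)\frac{|z'-z|}{z}.\tag{3}$$
For $a\in B$ this follows from concavity, and for the other services from $\frac12\le\sigma_a\le1$.

We approximate the counters by the deterministic functions
$$U_s(t)=t,\qquad U_a(t)=S_a(U_{a^-}(t)),\qquad U_n(t)=\sum_{a^+=n}p_aU_a(t)\quad(n\ne s).$$
All of them tend to infinity. Their derivatives satisfy $u_s=1$, $u_a=u_{a^-}\sigma_a(U_{a^-})$ and $u_n=\sum_{a^+=n}p_au_a$. So $u_x(t)$ is the probability that a task reaches or uses $x$ under the choice probabilities $\sigma_a(U_{a^-}(t))$. In particular, $U_x(t)\le t$. We call $u_d$ the *learning curve*.

Since $\sum_a\Delta_aU_a=\sum_{n\ne d}V(n)U_n-\sum_{n\ne s}V(n)U_n$, we have
$$U_d(t)=V(s)\,t-\sum_{a\in B}\Delta_aU_a(t).\tag{4}$$

**Lemma 2.** *For every node or service $x$ and every $\delta\in(0,\frac12)$, almost surely*
$$C_x(t)=U_x(t)+O\big(U_x(t)^{1/2+\delta}\big).$$

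*Proof.* By Kolmogorov's strong law, partial sums of independent Bernoulli variables with total mean $m\to\infty$ equal $m+O(m^{1/2+\delta})$ almost surely. We apply this to the stacks, in topological order.

- *Initialization step.* We have $C_s(t)=U_s(t)$.
- *Induction step.* Let the claim hold for $n$, and let $a\in A(n)$. The sum $\sum_{j<i}\sigma_a(j)$ differs from $S_a(i)$ by at most 1. Hence $C_a=S_a(C_n)+O(S_a(C_n)^{1/2+\delta})$. By (3) and $U_a\le U_n$,
$$S_a(C_n)-U_a=O\big(U_aU_n^{-1/2+\delta}\big)=O\big(U_a^{1/2+\delta}\big).$$
This proves the claim for $a$. The number of successful uses of $a$ is $p_aC_a+O(C_a^{1/2+\delta})$. Summing over the services entering a node proves the claim for that node. □

Let $\rho_x(t)$ be the conditional probability, given the earlier tasks, that task $t$ reaches or uses $x$.

**Lemma 3.** *We have $tu_x(t)=O(U_x(t))$, and almost surely $t\rho_x(t)=O(U_x(t))$. If the schedules have loss exponent $\beta$, then every $b\in B$ satisfies $U_b(t)=O(t^\gamma)$ with $\gamma=\beta^{h_\pi(b)}$.*

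*Proof.* The first two bounds hold for $s$, and they pass from the incoming services to a node by summation. They pass from $n$ to $a\in A(n)$ because, by (3) and Lemma 2,
$$tu_a=O(U_n\sigma_a(U_n))=O(U_a),\qquad t\rho_a=O(C_n\sigma_a(C_n))=O(U_a).$$

For the last claim, take any service $a$. There are generic reliabilities for which $a$ is suboptimal and $a^-$ lies on the optimal route. For these, $U_{a^-}(t)\ge ct$ with $c>0$. Moreover $U_a(t)=O(t^\beta)$, by Lemma 2 and $L\ge\Delta_aC_a$. Hence $\int_0^z\varepsilon_a=O(z^\beta)$, which is a property of the schedule alone.

Returning to $p$, we get $U_a=O(U_{a^-}^\beta)$ for $a\in B$, and $U_a\le U_{a^-}$ for the other services. By induction, $U_x(t)=O(t^{\beta^j})$, where $j$ is the least number of suboptimal services on a path from $s$ that ends with $x$. □

*The next question is how the feedback differs from a sequence of independent coin tosses.* The first half of the following proof is a version of a known criterion for absolute continuity [5]. We call a law on binary sequences *flip-stable* if flipping any one coordinate maps null sets to null sets.

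**Lemma 4.** *Let $Y$ be a binary sequence with a flip-stable law $\nu$, adapted to some filtration, and let $m_t$ be the conditional mean of $Y_t$ given the past. Let $\mu_t\in[c,1-c]$ be constants, where $c>0$. If $\sum_t(m_t-\mu_t)^2<\infty$ almost surely, then $\nu$ is equivalent to the law $\nu_0$ of independent Bernoulli variables with means $\mu_t$.*

*Proof.* Fix $M$. Let $Y'_t=Y_t$ as long as $\sum_{r\le t}(m_r-\mu_r)^2\le M$. After that, draw $Y'_t$ independently with mean $\mu_t$.

The relative entropy between Bernoulli distributions with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. By the chain rule and Jensen's inequality, every initial segment of $Y'$ has relative entropy at most $M/(c(1-c))$ with respect to $\nu_0$. The densities of the segments are therefore uniformly integrable, and the law of $Y'$ is absolutely continuous with respect to $\nu_0$. Since $P(Y'\ne Y)\to0$ as $M\to\infty$, so is $\nu$.

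Let $D=\{d\nu/d\nu_0>0\}$. Both laws are flip-stable, so $D$ is invariant under each flip up to a $\nu_0$-null set. By Kolmogorov's zero–one law, $\nu_0(D)\in\{0,1\}$. As $\nu(D)=1$, we have $\nu_0(D)=1$. □

**Lemma 5.** *The law of the outcomes of the settled process is flip-stable.*

*Proof.* Every string of $m$ initial outcomes has positive probability. Given a history of $m$ tasks, the unused parts of the stacks are distributed as the original stacks, with $\sigma_a(i)$ replaced by $\sigma_a(i+C_{a^-}(m))$. By (2) and Kakutani's theorem, this law is equivalent to the original one. The conditional laws of $(Y_m,Y_{m+1},\dots)$ given the different initial strings are therefore all equivalent. □

We can now show that quickly decreasing exploration reveals only the assessment.

**Proposition 1.** *Let $p$ be generic, and suppose that $\sum_i\varepsilon_a(i)^2<\infty$ for every $a$, as is the case for the schedule of [8]. Then $\nu_p$ is equivalent to the law of independent Bernoulli variables with mean $V(s)$. Hence every function that the client can learn is a function of $V(s)$.*

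*Proof.* Let $\mu$ be the success probability of a task under arbitrary choice probabilities $\sigma'_a$. Couple such a task with task $t$ until their first different choice. This gives
$$|\rho_d(t)-\mu|\le\sum_{a\in B}\rho_{a^-}(t)\,\big|\varepsilon_a(C_{a^-}(t))-\sigma'_a\big|.\tag{5}$$
Each value of a counter is used at exactly one visit. So, for every function $\varphi\ge0$,
$$E\sum_t\rho_n(t)\,\varphi(C_n(t))=\sum_i\varphi(i).\tag{6}$$

Take $\sigma'_a=0$ for $a\in B$, so that $\mu=V(s)$. Square (5), use $\rho_n^2\le\rho_n$, and apply (6) with $\varphi=\varepsilon_a^2$. We find that $\sum_t(\rho_d(t)-V(s))^2$ has finite expectation. Lemmas 1, 4 and 5 complete the proof. □

The client does learn $V(s)$, as the limit of its success frequency. The proposition limits what it can verify beyond this. Suppose that it receives a false report $p'$ that is generic and has the correct value of $V(s)$. A test that almost surely accepts this report when it is true will also almost surely accept it under $p$.

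For slower exploration, the learning curve takes the place of $V(s)$.

**Theorem 1.** *Let the schedules be regular and $p$ generic. Then $\nu_p$ is equivalent to the law of independent Bernoulli variables with means $u_d(t)$. Consequently, if a generic $p'$ has learning curve $u'_d$, then $\nu_p$ and $\nu_{p'}$ are equivalent if $\sum_t(u_d(t)-u'_d(t))^2<\infty$, and mutually singular otherwise.*

*Proof.* Choose $\eta$ and $K$ that work for all schedules. By (1) and Lemma 2 with $\delta=\eta/2$, almost surely
$$\big|\varepsilon_a(C_n(t))-\varepsilon_a(U_n(t))\big|^2=O\big((1+C_n(t))^{-1-\eta}\big)\qquad(a\in A(n)).$$
Apply (5) with $\sigma'_a=\sigma_a(U_{a^-}(t))$, and (6) with $\varphi(i)=(1+i)^{-1-\eta}$. It follows that $\sum_t(\rho_d(t)-u_d(t))^2<\infty$ almost surely.

The number $u_d(t)$ is an average of the success probabilities of paths from $s$ to $d$, so it is bounded away from 0 and 1. Lemmas 1, 4 and 5 give the first claim. Kakutani's theorem gives the second. □

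*Which services remain hidden if the repair has to be fast?* The following theorem is our lower bound.

**Theorem 2.** *Let the schedules have loss exponent $\beta$, let $p$ be generic, and let $b\in B$ satisfy $\beta^{h_\pi(b)}<\frac12$. Let $p'$ be obtained by lowering $p_b$ to any positive value. Then $\nu_p\sim\nu_{p'}$ in each of the following cases:*

1. *the schedules are regular;*
2. *the service $b$ ends in $d$.*

*Proof.* The vector $p'$ is generic and has the same optimal selection as $p$. Put $\gamma=\beta^{h_\pi(b)}$.

*Case 1.* We prove, in topological order, that
$$U_x-U'_x=O(t^\gamma),\qquad u_x-u'_x=O(t^{\gamma-1}).\tag{7}$$

- *Initialization step.* For $x=s$ both differences are 0.
- *Induction step for a service $a\in A(n)$.* The first bound holds because $S_a$ is 1-Lipschitz. For the second, suppose that $U_n(t)\le U'_n(t)$; the other case is symmetric. By (1) and Lemma 3,
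$$|u_a-u'_a|\le|u_n-u'_n|+K\frac{u_n}{U_n}\,|U_n-U'_n|=O(t^{\gamma-1}).$$
- *Induction step for a node.* An incoming service $a$ contributes $p'_a(U_a-U'_a)+(p_a-p'_a)U_a$ to the first difference, and the derivative of this to the second. The last term is nonzero only for $a=b$. By Lemma 3, $U_b=O(t^\gamma)$ and $u_b=O(t^{\gamma-1})$.

Since $\gamma<\frac12$, the difference $u_d-u'_d$ is square summable, and Theorem 1 applies.

*Case 2.* We first remove abrupt drops from the schedules. Put $\tilde\varepsilon_a(0)=\varepsilon_a(0)$ and
$$\tilde\varepsilon_a(i+1)=\max\{\varepsilon_a(i+1),\ \tilde\varepsilon_a(i)/2\},$$
and interpolate linearly. The excess $e_i=\tilde\varepsilon_a(i)-\varepsilon_a(i)$ satisfies $0\le2e_{i+1}\le e_i+\varepsilon_a(i)-\varepsilon_a(i+1)$, so it is summable. Thus $\tilde\varepsilon_a$ is a schedule. By Kakutani's theorem, it gives an equivalent settled process for every generic vector of reliabilities. Neither the hypothesis nor the conclusion is affected, and we may assume that $\sigma_a(i)$ and $\sigma_a(i+1)$ are always within a factor 2.

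The *route* $R_t$ is the list of services used by task $t$, including one that fails. Since $b$ ends in $d$, the law of the sequence of routes does not depend on $p_b$. Given all routes, the outcomes are independent. An outcome has mean $p_a$ if its route ends with a service $a$ into $d$, and is 0 otherwise.

Let $o$ be the full optimal route and $q$ the reliability of its last service. Call a task *masked* if its route is $o$ or ends with $b$. Let $W$ record which tasks are masked, together with the routes of all other tasks. We will show that even knowledge of $W$ does not separate $p$ from $p'$. Define
$$r_t=P(R_t\text{ ends with }b\mid W,R_0,\dots,R_{t-1}).$$

Fix the routes before task $t$. Let $P_o$ be the law of the later routes given $R_t=o$, and $P_b$ their law given that $R_t$ ends with $b$. The counters resulting from two possible values of $R_t$ differ by at most 1 in each node. In a node where they differ, the likelihood ratio of the two remaining stacks has second moment at most
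$$\prod_i\Big(1+\sum_{a\in A(n)}\frac{(\sigma_a(i+1)-\sigma_a(i))^2}{\min\{\sigma_a(i),\sigma_a(i+1)\}}\Big)\le\exp\Big(\sum_i\sum_{a\in A(n)}|\sigma_a(i+1)-\sigma_a(i)|\Big)\le\exp(1).$$
Here we used the factor 2 and (2). Passing to a function of the stacks, or mixing over the routes that end with $b$, preserves such a bound. Hence $f=dP_b/dP_o$ exists and $\int f^2\,dP_o\le\exp(|N|)$.

Write $\rho_b=\rho_b(t)$, and let $\rho_o$ be the conditional probability that $R_t=o$. The latter is at least a positive constant that does not depend on $t$ or on the history. Given that task $t$ is masked and given all later routes, the probability that $R_t$ ends with $b$ is $\rho_bf/(\rho_bf+\rho_o)$. This conditions on more information than $r_t$ does, and $r_t=0$ for an unmasked task. By Jensen's inequality,
$$E[r_t^2\mid R_0,\dots,R_{t-1}]\le\int\frac{\rho_b^2f^2}{\rho_bf+\rho_o}\,dP_o\le K'\rho_b(t)^2$$
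for a constant $K'$.

Choose $\zeta\in(\frac12,1-\gamma)$. The sum of $r_t^2$ over those $t\ge1$ with $\rho_b(t)\le t^{-\zeta}$ has finite expectation. By Lemma 3, almost surely all large $t$ are of this kind. So $\sum_tr_t^2<\infty$ almost surely.

Now condition on $W$. The unmasked outcomes are independent of the masked ones, and their law does not involve $p_b$. Almost surely there are infinitely many masked tasks. The law of their outcomes is flip-stable, since given the routes they are independent with means $q$ or $p_b$. Given the earlier routes and outcomes, a masked outcome has mean $q+(p_b-q)r_t$. By Lemma 4, the law of the masked outcomes is equivalent to that of independent Bernoulli variables with mean $q$.

The same holds for $p'$, and $W$ has the same law under $p$ and $p'$. Therefore $\nu_p\sim\nu_{p'}$. □

*The last question is whether a complete diagnosis is possible just above this bound.* We give every service two exploration exponents of its own. The exponents identify the service in the learning curve. The two corresponding coefficients reveal its gap and the amount of traffic that reaches its node.

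**Theorem 3.** *For every $\beta\in(2^{-1/h(G)},1)$ there are regular schedules with loss exponent $\beta$, and an estimator based on the outcomes alone that converges to $p$ almost surely for every generic $p$.*

*Proof.* For each service choose $\alpha'_a<\alpha_a$ in the interval $(2^{-1/h(G)},\beta)$, such that all $2|A|$ numbers are algebraically independent over $\mathbb Q$. We may then treat them as variables: different integer polynomials in them have different values. With $c=1/(4|A|)$, define
$$\varepsilon_a(z)=c\,\alpha_a(1+z)^{\alpha_a-1}+c\,\alpha'_a(1+z)^{\alpha'_a-1}.$$
These schedules are regular. For $a\in B$ we have $S_a(z)=c(z^{\alpha_a}+z^{\alpha'_a})+O(1)$. By Lemma 2, the schedules have loss exponent $\beta$.

*Leading terms.* The *weight* of a path from $s$ is the product of $\alpha_a$ over its suboptimal services. Two different paths to $n$ have different weights, because at the node where they first separate, one takes a suboptimal service that the other never uses. Let $\theta_n$ be the largest weight of a path to $n$. We call the last service of that path the *main service* into $n$.

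By induction, $U_n(t)/t^{\theta_n}$ tends to a constant $\kappa_n>0$, with $\kappa_s=1$. If $a$ is the main service into $n$, then
$$\kappa_n=p_a\,\kappa_{a^-}\quad(a\notin B),\qquad\kappa_n=p_a\,c\,\kappa_{a^-}^{\alpha_a}\quad(a\in B).\tag{8}$$

*Expansions.* Fix a topological order. We claim that each $U_x(t)$ is, up to $O(1)$, a linear combination of powers $t^\lambda$. The exponents come from a finite set of positive numbers that depends on $p$ only through $\pi$. For a node $n$, they are at most $\theta_n$, and they are integer polynomials in the variables of services leaving earlier nodes.

This is clear for $s$. Suppose that it holds for $n$, and let $a\in A(n)\cap B$ and $\alpha\in\{\alpha_a,\alpha'_a\}$. Factor $\kappa_nt^{\theta_n}$ out of $U_n$ and expand $U_n^\alpha$ by the binomial series. The resulting exponents are
$$\theta_n\alpha+\sum_{j=1}^k(\lambda_j-\theta_n),\tag{9}$$
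where $k\ge0$ and the $\lambda_j<\theta_n$ are exponents of $U_n$. Only finitely many of these are positive, and the rest of the series is $O(1)$. The error $O(1)$ in $U_n$ contributes $O(1)$, because $z^\alpha$ is Lipschitz for $z\ge1$. This gives the expansion of $U_a$. The expansions of $U_{\pi(n)}=U_n-\sum_{a\in A(n)\cap B}U_a$ and of the later nodes follow by linearity.

*Decoding.* Call an exponent *simple* if it is a product of variables, allowing the empty product 1. In (9), the variable $\alpha$ occurs only in the term $\theta_n\alpha$. So if (9) is simple, it equals $\theta_n\alpha$. This forces $k=0$, since each $\lambda_j-\theta_n$ is negative.

By (4), the terms of $U_d$ with simple exponents are therefore $V(s)t$ and, for each $a\in B$ with $n=a^-$,
$$-c\,\Delta_a\kappa_n^{\alpha_a}\,t^{\theta_n\alpha_a}\qquad\text{and}\qquad-c\,\Delta_a\kappa_n^{\alpha'_a}\,t^{\theta_n\alpha'_a}.\tag{10}$$
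Each of these exponents identifies $a$: among the services whose variables occur in it, $a$ leaves the latest node. Hence no two of the terms coincide, and the simple exponents with nonzero coefficients determine $B$ and $\pi$.

The ratio of the two coefficients in (10) determines $\kappa_n$, after which either coefficient determines $\Delta_a$. Every node $n\ne d$ has a suboptimal service, so all these $\kappa_n$ are found. Equation (8) then gives the reliability of the main service $a$ into each intermediate node $n$. Starting from $V(s)$, we obtain $V(n)=(V(a^-)-\Delta_a)/p_a$ in topological order. Finally, using $V(d)=1$,
$$p_a=\frac{V(a^-)-\Delta_a}{V(a^+)}\qquad\text{for every }a\in A.$$
For a given $\pi$, these operations are continuous in the coefficients.

*Estimation.* Let $\Lambda$ be the set of exponents above $\frac12$ in the expansions of $U_d$, taken over all selections. This finite set is known to the client. It contains the exponents in (10), because each is at least a product of $h_\pi(a)\le h(G)$ numbers greater than $2^{-1/h(G)}$.

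Choose $\delta>0$ with $\frac12+\delta<\min\Lambda$. By Lemma 2, the observed number of successes almost surely satisfies
$$F(t):=C_d(\lfloor t\rfloor)=\sum_{\lambda\in\Lambda}c_\lambda t^\lambda+O(t^{1/2+\delta}),$$
where the $c_\lambda$ are the coefficients of $U_d$. The operator $(D_\mu F)(t)=F(t)-2^\mu F(t/2)$ multiplies $t^\lambda$ by $1-2^{\mu-\lambda}$. Taking products over $\mu\in\Lambda\setminus\{\lambda\}$, we get
$$\frac{\big(\prod_\mu D_\mu\big)F(t)}{t^\lambda\prod_\mu(1-2^{\mu-\lambda})}=c_\lambda+O(t^{1/2+\delta-\lambda}).$$
Replace estimates of absolute value below $1/\log t$ by 0. Eventually exactly the nonzero coefficients remain, and the decoding gives estimates that converge to $p$. By Lemma 1, all these almost sure statements also hold for the learning process. □

**Corollary 1.** *Among regular schedules that allow a complete diagnosis, the infimum of the loss exponents is $2^{-1/h(G)}$. If the maximum defining $h(G)$ is attained by a service into $d$, and in particular if $G$ is a tree, the infimum over all schedules is the same.*

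*Proof.* Theorem 3 gives the upper bound. For the lower bound, take $\pi$ and $b$ with $h_\pi(b)=h(G)$, with $b$ ending in $d$ if possible. Take a generic $p$ for which $\pi$ is optimal. If $\beta<2^{-1/h(G)}$, Theorem 2 gives $p'\ne p$ with $\nu_p\sim\nu_{p'}$.

In a tree, choose $\pi$ to avoid every service of a longest path from $s$ to $d$. The last service of that path attains the maximum, and $h(G)$ is the length of the path. □

## 4 Examples

Our first example shows how a fault is located. The network has two parallel services from $s$ to a node $n$, and two from $n$ to $d$. We compare two assignments of reliabilities.

| | from $s$ to $n$ | from $n$ to $d$ |
|---|---|---|
| $p$ | 0.9 and 0.45 | 0.8 and 0.4 |
| $p'$ | 0.8 and 0.4 | 0.9 and 0.45 |

Under both assignments, the four routes succeed with probabilities 0.72, 0.36, 0.36 and 0.18. An observer who chooses the routes therefore obtains no evidence about which stage is the weaker one. Under the schedule of [8], the client cannot settle this question either, by Proposition 1.

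Now use the schedules of Theorem 3, and let $b$ be the worse service leaving $n$. Under both assignments $\Delta_b=0.36/\kappa_n$, where $\kappa_n$ is 0.9 under $p$ and 0.8 under $p'$. By (10), the number of successes contains the term
$$-0.36\,c\,\kappa_n^{\alpha_b-1}\,t^{\alpha_b}.$$
Its coefficient differs between $p$ and $p'$. Since $\alpha_b>\frac12$, the difference eventually exceeds the noise.

Our second example shows the role of the topology. In a series of $H$ stages of parallel services, every node lies on the optimal route. So $h(G)=1$, and the critical exponent is $\frac12$ for every $H$. In a tree of depth $H$, the critical exponent is $2^{-1/H}$.

| depth $H$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| series | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| tree | 0.5 | 0.707 | 0.794 | 0.871 | 0.933 |

In a deep tree, a complete diagnosis requires a loss that is close to linear.

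## 5 Conclusions

This paper determined how far the diagnosis of [8] can be improved for a client that sees only task outcomes. With the original schedule, the client can learn nothing beyond its assessment of the network as a whole. With other schedules, the same learning rule reveals the reliability of every service, although the agents exchange no messages. The critical loss exponent is $2^{-1/h(G)}$ for regular schedules, and for all nonincreasing schedules on trees.

The results are asymptotic, and the estimator of Theorem 3 may need very many tasks. They assume a single source, a choice in every node before the destination, no ties and no perfect services. The lower bounds concern schedules that are fixed in advance and nonincreasing. They do not cover agents that explore in announced bursts or that use outcomes to send signals.

Three questions remain. First, we have not determined whether the critical exponent itself can be attained. Second, it is open whether irregular schedules can do better when no service into $d$ attains the detour depth. Third, if the optimal route never fails, every failure is informative, and the threshold may be different.
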